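# Exact Expected Value Analysis of Recursive Programs of Finite Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avanzini, Moser and Schaper reduce the expected value analysis of recursive probabilistic programs to first-order constraints over logical variables, and prove that every solution is an upper bound. We prove an effective converse for programs with piecewise rational arithmetic over the reals, finitely supported sampling and no non-deterministic choice. Our algorithm halts precisely when the program and its non-negative, piecewise rational post-expectation have *finite rank*. It then returns a quantifier-free solution that equals the pre-expectation on every input, including the inputs where the value is infinite. It needs no user-supplied template and no termination or integrability assumption.

The class contains all recursive programs with finite control and affine updates of unbounded variables, for every non-negative polynomial post-expectation. For these, the threshold problem is in PSPACE when the degree is fixed and the control is given explicitly. Some restriction is necessary: we exhibit a program with expected result at most $1/2$ for which no computable solution proves any finite bound.

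**Keywords:** probabilistic programs, recursion, weakest pre-expectations, completeness, template synthesis

## 1 Introduction

An automated analysis that computes upper bounds leaves two questions open. If it succeeds, how far is the bound from the truth? If it fails, is the expected value infinite, or was the template badly chosen? Recursion makes both questions harder, because the quantity to be measured changes from one call to the next.

Avanzini, Moser and Schaper [3] describe a procedure by a post-expectation and a pre-expectation that share *logical variables*, as in Hoare logics for recursion [16]. These variables are instantiated afresh at each call. Their main result, the Soundness Theorem, states that any solution of the resulting constraints over-approximates the semantics. It does not say that a precise solution exists, or that one can be found.

Existing completeness results leave this gap open. Some assume an oracle for arithmetic [7, 23]. Others are algorithmic, but treat a single loop [5, 18], or recursion over finite data with additive rewards [12, 13]. To our knowledge, no complete automated method has been given for recursive programs that transform unbounded parameters, local variables and return values, even by affine maps.

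*Contributions.* We strengthen the Soundness Theorem to an *Exactness Theorem* (Theorem 4.2). It concerns choice-free programs with piecewise rational real arithmetic and finitely supported sampling. Whenever such a program and its post-expectation have finite rank, the constraints have a quantifier-free solution equal to the semantics. An algorithm finds both the template and the solution. The main new ingredient is a *lexicographic* template, which lets finitely many logical variables describe all continuations that arise, including those that are infinite on part of the state space.

A syntactic criterion for finite rank covers affine programs with finite control, and more generally polynomial programs with finite control that respect a grading. For non-negative polynomial post-expectations, it makes exact expected values computable and their finiteness decidable, under arbitrary mutual recursion and nesting of loops (Theorem 5.2).

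We also determine limits. The conclusion fails if one adds non-deterministic choice, or replaces polynomial post-expectations by $\max(v,0)$ (Proposition 5.3). With guards on unbounded integers, computable solutions may miss every finite bound (Theorem 5.4), although exact lower semicomputable solutions always exist (Proposition 5.5).

*Outline.* Section 2 explains the ideas on two examples. Section 3 fixes the language and the constraints. Section 4 states the main theorem and constructs the template. Section 5 gives the algorithm, its syntactic application and its limits. Sections 6 and 7 discuss related work and conclude. Proofs are in the appendices.

## 2 Expected Value Analysis, Made Exact

**Figure 1.** Two recursive procedures.

```
def prod():                          def gap(x, y):
  if (Bernoulli(7/8)) {return 1};      if (Bernoulli(1/2)) {return x};
  var a := prod();                     var r := gap(2*x - y, y);
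  var b := prod();                     return r + 1
  return a*b + 1
```

*Irrational values.* The procedure `prod` terminates almost surely. The moments $m_d$ of its result are the least non-negative solution of

$$m_1=1+\tfrac18m_1^2,\qquad m_2=1+\tfrac18(m_2^2+2m_1^2),\qquad m_3=1+\tfrac18(m_3^2+3m_2^2+3m_1^2).$$

Hence $m_1=4-2\sqrt2$, $m_2=4-\sqrt{32\sqrt2-40}$ and $m_3=\infty$. An exact analysis must therefore admit algebraic constants and the constant $\infty$.

*Partly infinite values.* The procedure `gap` makes $n$ recursive calls with probability $2^{-n-1}$, and then returns $n+y+2^n(x-y)$. Its second moment is $y^2+2y+3$ if $x=y$, and $\infty$ otherwise.

Write $\operatorname{val}(a,b)$ for $b$ if $a=0$, and for $\infty$ otherwise. Let the logical variables $\ell$ range over the coefficients of non-negative quadratics. An exact description of `gap` is the following post-expectation $K$ and pre-expectation $H$:

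$$K^\ell(v)=\ell_2v^2+\ell_1v+\ell_0,$$
$$H^\ell(x,y)=\operatorname{val}\bigl(\ell_2(x-y)^2,\ \ell_2(y^2+2y+3)+\ell_1(y+1)+\ell_0\bigr).$$

At the recursive call we instantiate $(\ell_2,\ell_1,\ell_0)$ by $t=(\ell_2,\ \ell_1+2\ell_2,\ \ell_0+\ell_1+\ell_2)$. Then $K^t(v)=K^\ell(v+1)$ and $H^\ell(x,y)=\frac12K^\ell(x)+\frac12H^t(2x-y,y)$.

*Lexicographic templates.* If a call to another procedure is followed by `gap`, that procedure receives a continuation that is itself partly infinite. Recursion can stack such effects without bound. We represent a continuation by a vector of functions whose first non-zero entry is always positive. The last entry gives the finite value, and the others signal divergence. This representation commutes with averaging and survives increasing limits. In a finite-dimensional function space it can also be shortened to a fixed length.

*Automation.* A saturation procedure finds the function space. Every solution of the resulting template is an upper bound, and one solution is exact. The least solution is therefore exact, and quantifier elimination finds it.

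## 3 The Language and Its Constraints

*Syntax.* We use the language PWhile of [3], with global and local variables, loops, non-deterministic choice and mutually recursive procedures. One procedure is called $\mathsf{main}$. As in the implementation of [3], each sampling instruction lists finitely many outcomes.

We present procedure bodies as control-flow graphs. Each program point $u$ carries one of the following instructions:

- $\mathsf{return}\ E$;
- a sampling $x:\approx\{\pi_1:E_1,\dots,\pi_r:E_r\}$ with successor $u'$, where the probabilities $\pi_i$ may depend on the memory;
- a test $B$, or a non-deterministic choice, with successors $u_1,u_2$;
- a call $x:\approx q(\vec E)$ with successor $u'$.

Assignments and declarations are samplings with one outcome. We identify a procedure with its entry point.

Each variable and each return value has a domain contained in $\mathbb R$, and instructions respect these domains. Let $S_u$ be the set of memories over the variables in scope at $u$. Variables that leave scope are dropped silently. A memory $\sigma$ has a local part $\sigma_l$ and a global part $\sigma_g$. Let $Y_p$ be the set of *outputs* $(v,\tau)$ of $p$, consisting of a return value and a global memory. At a call $u$ we put

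$$\mathrm{in}_u\,\sigma=(\vec E(\sigma),\sigma_g)\in S_q,\qquad \mathrm{ret}_u^\sigma(v,\tau)=(\sigma_l\uplus\tau)[x\mapsto v]\in S_{u'}.$$

In an *integer program*, as in [3], all domains are $\mathbb Z$. In an *algebraic program*, domains and guards are semialgebraic, and expressions and probabilities are *piecewise rational*. This means that they are quotients of polynomials, with non-vanishing denominators, on each of finitely many semialgebraic pieces. Coefficients are real algebraic numbers.

An integer program can be analysed through any algebraic program that extends it to larger domains. Both the semantics and the solutions defined below restrict to the integer memories.

*Weakest pre-expectation semantics.* Let $u$ be a point of $p$ and $k:Y_p\to[0,\infty]$. With $0\cdot\infty=0$, put $T^0_uk=0$ and

$$
T^{n+1}_uk\,\sigma=\begin{cases}
k(E(\sigma),\sigma_g)&\text{return,}\\
\sum_i\pi_i(\sigma)\cdot T^n_{u'}k\,(\sigma[x\mapsto E_i(\sigma)])&\text{sampling,}\\
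[B](\sigma)\cdot T^n_{u_1}k\,\sigma+[\neg B](\sigma)\cdot T^n_{u_2}k\,\sigma&\text{test,}\\
\max(T^n_{u_1}k\,\sigma,\ T^n_{u_2}k\,\sigma)&\text{choice,}\\
T^n_q\bigl((T^n_{u'}k)\circ\mathrm{ret}_u^\sigma\bigr)(\mathrm{in}_u\,\sigma)&\text{call.}
\end{cases}\tag{1}
$$

These transformers increase with $n$, and are monotone and $\omega$-continuous in $k$. Thus $T_u=\sup_nT^n_u$ satisfies (1) with the superscripts removed. Nested and simultaneous least fixed points agree by Bekić's theorem [27], so $T_p$ is the expectation transformer $\mathsf{et}[\![p]\!]$ of [3].

*Constraints.* An *annotation* consists of:

- for each procedure $p$, a *context* $\Gamma_p$, which is a set of valuations $z$ of its logical variables;
- for each $z\in\Gamma_p$, functions $K_p^z:Y_p\to[0,\infty]$ and $I_u^z:S_u\to[0,\infty]$, where $u$ ranges over the points of $p$;
- for each call $u$, an *instantiation* $t_u(z,\sigma_l)$.

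It is a *solution* if the constraints of Figure 2 hold for all points $u$ of each $p$, all $z\in\Gamma_p$ and all $\sigma\in S_u$.

**Figure 2.** The constraints. In the last line, $t=t_u(z,\sigma_l)$.

$$
\begin{array}{ll}
\text{return}&K_p^z(E(\sigma),\sigma_g)\le I_u^z(\sigma)\\
\text{sampling}&\sum_i\pi_i(\sigma)\,I^z_{u'}(\sigma[x\mapsto E_i(\sigma)])\le I_u^z(\sigma)\\
\text{test}&[B]\cdot I^z_{u_1}+[\neg B]\cdot I^z_{u_2}\le I^z_u\\
\text{choice}&\max(I^z_{u_1},I^z_{u_2})\le I^z_u\\
\text{call}&t\in\Gamma_q,\qquad I^z_{u'}\circ\mathrm{ret}_u^\sigma\le K_q^t,\qquad I_q^t(\mathrm{in}_u\,\sigma)\le I_u^z(\sigma)
\end{array}
$$

This is the system of [3] with all intermediate terms named, and $I_p$ is their $H_p$. They introduce unknown terms only for procedures, loops and choices, and compute the other terms by substitution. By monotonicity, the computed terms lie below the $I_u$, so a solution in our sense solves their constraints. We read every side condition under the context of the enclosing procedure. (The call rule printed in [3] shows the callee's context as its premise. The two agree on self-calls.)

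**Proposition 3.1 (Soundness [3]).** *Every solution satisfies $T_uK_p^z\le I_u^z$ for all points $u$ of $p$ and all $z\in\Gamma_p$.*

A solution is *exact for* a post-expectation $f$ if all these inequalities are equalities and $K^{z_0}_{\mathsf{main}}=f$ for some $z_0\in\Gamma_{\mathsf{main}}$.

## 4 Exact Inference

In this section, $P$ is an algebraic program without non-deterministic choice, and $f:Y_{\mathsf{main}}\to[0,\infty)$ is piecewise rational.

*Finite rank.* A *path operator* at a point $u$ of $p$ is a linear map from real functions on $Y_p$ to real functions on $S_u$. Path operators are generated by four rules, in which $\theta',\theta_1,\theta_2,\theta_0$ are path operators at $u',u_1,u_2,q$ respectively.

- **(P1)** At a return, $\theta k\,\sigma=k(E(\sigma),\sigma_g)$.
- **(P2)** At a sampling, $\theta k\,\sigma=\sum_i\pi_i(\sigma)\,\theta'k\,(\sigma[x\mapsto E_i(\sigma)])$.
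- **(P3)** At a test, $\theta k=[B]\cdot\theta_1k$ or $\theta k=[\neg B]\cdot\theta_2k$.
- **(P4)** At a call, $\theta k\,\sigma=\theta_0\bigl((\theta'k)\circ\mathrm{ret}_u^\sigma\bigr)(\mathrm{in}_u\,\sigma)$. We write $\theta=\theta_0\star\theta'$.

Path operators act entrywise on vectors of functions.

**Definition 4.1.** Let $(O_p)_p$ be the least family of vector spaces of real functions on $Y_p$ with two properties. First, $f\in O_{\mathsf{main}}$. Second, if $u$ is a call from $p$ to $q$, then $(\theta'k)\circ\mathrm{ret}_u^\sigma\in O_q$ for all $k\in O_p$, all $\sigma\in S_u$ and all path operators $\theta'$ at $u'$.

Let $W_u$ be the span of all $\theta k$, where $k\in O_p$ and $\theta$ is a path operator at $u$. The pair $(P,f)$ has *finite rank* if all $O_p$ and all $W_u$ are finite-dimensional.

The definition mentions only finite unrollings, and assumes nothing about their convergence.

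For example, consider `prod` over $\mathbb R_{\ge0}$ with $f=v^d$. If $k$ is a polynomial of degree at most $d$, then $k(ab+1)$ has degree at most $d$ in each of $a$ and $b$. Each call applies a fixed linear functional to one of these variables. The rank is therefore finite.

**Theorem 4.2 (Exactness Theorem).** *There is an algorithm that, given an algebraic program $P$ without non-deterministic choice and a piecewise rational $f\ge0$, halts if and only if $(P,f)$ has finite rank. When it halts, it returns a solution that is exact for $f$, such that:*

1. *procedure $p$ has $N_p(N_p+1)$ real logical variables, where $N_p=\dim O_p$;*
2. *the contexts are quantifier-free and the instantiations are piecewise rational;*
3. *each $K_p$ and $I_u$ is $\infty$ on a semialgebraic set and piecewise rational elsewhere, jointly in the program variables and logical variables.*

*In particular, it returns piecewise rational functions $g_0,\dots,g_m$ such that, for every input $\sigma$,*

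$$\mathsf{et}[\![\mathsf{main}]\!]\,f\,\sigma=\begin{cases}g_0(\sigma)&\text{if }g_1(\sigma)=\dots=g_m(\sigma)=0,\\ \infty&\text{otherwise.}\end{cases}$$

The terms thus keep the shape $\sum_ic_i\cdot[B_i]\cdot E_i$ used in [3], with algebraic constants and $\infty$ admitted. The rest of this section constructs the template.

*Base functions.* A *frame* consists of two kinds of data. For each $p$, it gives a column $b_p$ of $N_p$ linearly independent piecewise rational functions on $Y_p$. For each point $u$ of $p$, it gives a space $\Theta_u$ spanned by finitely many piecewise rational maps $S_u\to\mathbb R^{N_p}$. We require:

- **(F1)** $f\in\operatorname{span}b_{\mathsf{main}}$.
- **(F2)** $\theta b_p\in\Theta_u$ for every path operator $\theta$ at $u$.
- **(F3)** If $u$ calls $q$, $h\in\Theta_{u'}$ and $\sigma\in S_u$, then every entry of $h\circ\mathrm{ret}_u^\sigma$ lies in $\operatorname{span}b_q$.

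If a frame exists, then $O_p\subseteq\operatorname{span}b_p$, and $W_u$ lies in the span of the entries of a basis of $\Theta_u$. So the rank is finite.

*The template.* For a real vector $w$, write $w\succeq0$ if $w=0$ or its first non-zero entry is positive. Put

$$\operatorname{val}(w_1,\dots,w_r,w_{r+1})=\begin{cases}w_{r+1}&\text{if }w_1=\dots=w_r=0,\\ \infty&\text{otherwise.}\end{cases}$$

Fix a frame and let $m_u=\dim\Theta_u$. The logical variables of $p$ form an $(N_p+1)\times N_p$ matrix $Z$. We write $G$ for its first $N_p$ rows and $\ell$ for its last row. The unknowns of the template are elements $s_u,h_{u,0},\dots,h_{u,m_u}$ of $\Theta_u$. Define

$$
\begin{aligned}
\Gamma_p&=\{Z\mid Zb_p(y)\succeq0\text{ for all }y\in Y_p\},&K_p^Z&=\operatorname{val}(Zb_p),\\
J_u^Z&=(Gs_u,\ \ell h_{u,1},\dots,\ell h_{u,m_u},\ \ell h_{u,0}),&I_u^Z&=\operatorname{val}(J_u^Z).
\end{aligned}\tag{2}
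$$

The block $Gs_u$ detects that an output of infinite value is reached with positive probability. The entries $\ell h_{u,1},\dots,\ell h_{u,m_u}$ detect that finite values add up to infinity.

*Procedure calls.* Let $u$ call $q$. By (F3), there is a unique matrix $A$, depending on $Z$ and $\sigma_l$, with

$$J^Z_{u'}(\mathrm{ret}_u^\sigma\,y)=A\,b_q(y)\qquad\text{for all }y\in Y_q.\tag{3}$$

This matrix may have too many rows to be a valuation for $q$. Delete every row, other than the last, that lies in the span of the rows above it. At most $N_q$ rows remain besides the last. Pad with zero rows on top to obtain $N_q+1$ rows, and call the result $t_u(Z,\sigma_l)$.

**Lemma 4.3.** *For every frame, the unknowns can be chosen so that the template is a solution that is exact for $f$, and $J_u^Z(\sigma)\succeq0$ for all $Z\in\Gamma_p$ and $\sigma\in S_u$.*

## 5 Automation

*Template selection.* Let $P$ and $f$ be as in Section 4. We compute a frame by saturation, following the use of linear algebra for procedure summaries by Müller-Olm and Seidl [19].

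We maintain columns $b_p$ and finite sets $R_u$ of path operators, stored as derivations. Put $\Theta_u=\operatorname{span}\{\rho b_p\mid\rho\in R_u\}$. Initially everything is empty, except that $b_{\mathsf{main}}=(f)$ if $f\neq0$. Apply the following rules as long as possible.

- **(S1)** Suppose $u$ is a call from $p$ to $q$, and $(\rho k)\circ\mathrm{ret}_u^\sigma\notin\operatorname{span}b_q$ for some $\rho\in R_{u'}$, some entry $k$ of $b_p$ and some $\sigma$. Choose such a $\sigma$ with algebraic coordinates, and append this function to $b_q$.
- **(S2)** Suppose one of (P1)–(P4), applied to stored operators, yields an operator $\theta$ at $u$ with $\theta b_p\notin\Theta_u$. Add $\theta$ to $R_u$.

**Lemma 5.1.** *Saturation is effective. It halts if and only if $(P,f)$ has finite rank, and then yields a frame with $\operatorname{span}b_p=O_p$.*

*Constraint solving.* Let $\alpha$ collect the coordinates of the unknowns in bases of the spaces $\Theta_u$. Let $\mathrm{Sol}(\alpha)$ say that $J_u^Z\succeq0$ for all $u$ and all $Z\in\Gamma_p$, and that the constraints of Figure 2 hold. The algorithm of Theorem 4.2 returns an algebraic point that satisfies

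$$\mathrm{Sol}(\alpha)\ \wedge\ \forall\beta.\ \Bigl(\mathrm{Sol}(\beta)\to\bigwedge_{p}\bigwedge_{u\text{ in }p}\forall Z\in\Gamma_p\ \forall\sigma\in S_u.\ I_u^Z[\alpha](\sigma)\le I_u^Z[\beta](\sigma)\Bigr).\tag{4}$$

*Graded programs.* Give each variable and each return value a weight in $\mathbb N$. Those of weight $0$ have finite domains and form the *control*. The others range over $\mathbb R$ or $\mathbb R_{\ge0}$. A function has *degree at most $d$* if, for each valuation of the control, it is a polynomial of weighted degree at most $d$ in the other coordinates.

An algebraic program without non-deterministic choice is *graded* if:

1. guards and probabilities depend only on the control;
2. every expression that is assigned, passed or returned has degree at most the weight of its target;
3. in each call $x:\approx q(\vec E)$, the weight of the return value of $q$ is at most that of $x$.

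*Affine programs with finite control* are those in which all positive weights are $1$. Coefficients may be negative, and may be random through the control. Higher weights admit updates such as $y:=y+x^2$. The procedure `gap` is graded. So are `throws` and `every` from [3], with results in $\mathbb R_{\ge0}$ and the parameter of `every` confined to $\{0,\dots,5\}$.

**Theorem 5.2.** *Let $P$ be graded, and let $f\ge0$ have degree at most $d$ and algebraic coefficients.*

1. *The pair $(P,f)$ has finite rank, and the functions $g_j$ of Theorem 4.2 have degree at most $d$. On an algebraic input, the expected value is $\infty$ or an algebraic number, and can be computed exactly.*
2. *Fix $d$. Suppose all constants are rational, and the guards, probabilities, expressions and $f$ are tabulated by control valuation. Given a rational input $\sigma$ and a rational $r$, both $\mathsf{et}[\![\mathsf{main}]\!]f\,\sigma\le r$ and $\mathsf{et}[\![\mathsf{main}]\!]f\,\sigma<\infty$ are decidable in PSPACE.*

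*Limits of automation.* Call an annotation *semialgebraic* if it has finitely many real logical variables, semialgebraic contexts and instantiations, and terms that are $\infty$ on a semialgebraic set and semialgebraic elsewhere. Write $\langle v\rangle=\max(v,0)$.

**Proposition 5.3.** *Each of the following classes contains an instance with no exact semialgebraic solution:*

1. *recursive programs with finite domains and non-deterministic choice, with $\{0,1\}$-valued $f$;*
2. *affine programs with finite control and no calls, with $f=\langle v\rangle$.*

Guards on unbounded counters usually destroy finite rank. This happens for `balls(n)` from [3] with symbolic $n$, because different recursion depths occur on disjoint sets of inputs. That example is outside Theorem 4.2, although the templates of [3] solve it. The next result shows that no computable template language handles all programs with such guards.

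Call an annotation of an integer program *effective* if it meets three conditions. Valuations are coded by natural numbers. The instantiations are computable on the contexts. Finally, some algorithm, given $z\in\Gamma_p$, $\sigma$ and a rational $r$, halts exactly when $I_u^z(\sigma)<r$. The last condition holds for all computable terms, including those built from logarithms, exponentials and harmonic numbers.

**Theorem 5.4.** *There is an integer program with linear arithmetic, fair coins, no input and no non-deterministic choice that has the following properties. Its running time has exponentially decaying tails, and $\mathsf{et}[\![\mathsf{main}]\!]\langle v\rangle\le\frac12$. Yet every effective solution with $K^{z_0}_{\mathsf{main}}\ge\langle v\rangle$ has $I^{z_0}_{\mathsf{main}}=\infty$.*

The obstacle lies in the terms. The constraints themselves lose nothing, as one sees by indexing assertions with call histories in the manner of de Bakker and Meertens [4].

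**Proposition 5.5.** *Consider an integer program, possibly with non-deterministic choice, whose guards, expressions and rational probabilities are computable. For every computable $f\ge0$, it has an exact solution with one integer logical variable, polynomial instantiations and lower semicomputable $K_p$ and $I_u$.*

## 6 Related Work

*Proof rules and relative completeness.* Olmedo et al. [20] give pre-expectation rules for recursive programs. The constraints studied here, and their soundness, are due to Avanzini, Moser and Schaper [3]. The later logic eHL [2] works with semantic assertions in a proof assistant. For while-programs, Batz et al. [7] and Sun et al. [23] prove completeness relative to an oracle. Theorem 4.2 needs no oracle, but applies to a restricted class.

For deterministic while-programs, decidable assertions suffice once an auxiliary variable is allowed [1]. Theorem 5.4 shows that logical variables do not have this effect for expected values.

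*Exact analysis of loops.* The closest algorithmic result is that of Moosbrugger et al. [18], which extends [5]. They compute moments for a single loop with finite-valued branching and no non-linear self-dependence, by closing a set of monomials under the loop body. Our grading adapts their restriction. Theorem 5.2 carries the computation of moments at termination to nested loops and general recursion, where the equations are no longer linear. They also treat continuous distributions and moments after $n$ iterations, which we do not.

Generating-function methods [15, 17] handle some loops with counter guards through sound template synthesis.

*Recursive models.* Termination probabilities, and expectations and variances of additive rewards, are well understood for probabilistic pushdown automata and recursive Markov chains [11, 12, 13]. Selecting a least solution in the theory of the reals comes from this work. Winkler and Katoen [26] study certificates in that setting. These models correspond to graded programs whose only unbounded datum is an accumulator.

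Algebraic generating functions have been used for termination and running times [8, 9]. For recursive programs, Wang et al. [24] derive sound bounds on moments of costs, and Wang and Reps [25] approximate summaries by Newton's method. The reduction behind Proposition 5.3(1) is due to Etessami and Yannakakis [14].

Lexicographic representations of ordered vector spaces are classical [10]. Their use for continuations in recursive programs appears to be new.

## 7 Conclusion

For choice-free algebraic programs of finite rank, first-order constraints with logical variables capture expected values exactly, and an exact solution can be computed from the program and post-expectation alone. This includes deciding where the value is infinite.

The algorithm relies on quantifier elimination, and we have not implemented it. Two natural next steps are to replace that stage by convex optimisation on useful subclasses, and to combine lexicographic templates with recurrence solving for restricted counter guards.

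## A Mathematical Background

**Theorem A.1 (Effective Quantifier Elimination [6]).** *From a first-order formula over $(\mathbb R,+,\cdot,<)$ with real algebraic constants, one can compute an equivalent quantifier-free formula. One can decide whether it is satisfiable and, if so, compute a satisfying point with algebraic coordinates.*

**Theorem A.2 ([22]).** *Truth of prenex sentences over the reals with a fixed number of quantifier blocks is decidable in PSPACE. Here the polynomials have rational coefficients in binary and degrees in unary.*

**Theorem A.3 ([21]).** *It is undecidable whether a given probabilistic finite automaton with rational transition probabilities accepts some word with probability greater than a given rational $\lambda$.*

**Lemma A.4 (Lexicographic Sums).** *Let $w_1,\dots,w_n\succeq0$ be vectors of equal length, and let $c_1,\dots,c_n\ge0$. Then $\sum_ic_iw_i\succeq0$ and $\operatorname{val}(\sum_ic_iw_i)=\sum_ic_i\operatorname{val}(w_i)$. Moreover, $\sum_iw_i=0$ only if every $w_i$ is $0$.*

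*Proof.* Discard the terms with $c_i=0$, and suppose some remaining $w_i$ is non-zero. Let $j$ be the least position at which one of them is non-zero. All of them are non-negative at $j$, so the first non-zero entry of the sum is at $j$ and is positive. If $j$ is the last position, the identity is linearity. Otherwise both sides are $\infty$. ∎

**Lemma A.5 (Lexicographic Limits).** *Let $(a_n)$ be a sequence in a real vector space $E$ of finite dimension $m$. There are $h_0,\dots,h_m\in E$ with the following property. For every linear $\varphi:E\to\mathbb R$ such that $\varphi(a_n)$ is non-negative and non-decreasing, the vector $w=(\varphi h_1,\dots,\varphi h_m,\varphi h_0)$ satisfies $w\succeq0$ and $\operatorname{val}(w)=\sup_n\varphi(a_n)$.*

*Proof.* Fix a norm and use induction on $m$. If $(a_n)$ has a bounded subsequence, take a subsequential limit as $h_0$ and put $h_1=\dots=h_m=0$. This covers $m=0$.

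Otherwise $\|a_n\|\to\infty$. Let $h_1\ne0$ be a subsequential limit of $a_n/\|a_n\|$. Apply the induction hypothesis to the image of $(a_n)$ in $E/\mathbb Rh_1$, and lift the resulting vectors to $h_2,\dots,h_m,h_0$.

For $\varphi$ as in the statement, we have $\varphi h_1\ge0$. If $\varphi h_1>0$, then $\varphi(a_n)$ is unbounded, $w\succeq0$ and $\operatorname{val}(w)=\infty$. If $\varphi h_1=0$, then $\varphi$ factors through the quotient, and the induction hypothesis applies. ∎

## B Omitted Proofs

### Proof of Proposition 3.1

We show $T^n_uK_p^z\le I_u^z$ by induction on $n$, for all $p$, $u$ and $z\in\Gamma_p$ at once. The case $n=0$ is trivial. At a call, the induction hypothesis, monotonicity and the call constraints give

$$T_u^{n+1}K_p^z\,\sigma\le T_q^n(I_{u'}^z\circ\mathrm{ret}_u^\sigma)(\mathrm{in}_u\,\sigma)\le T_q^nK_q^t(\mathrm{in}_u\,\sigma)\le I_q^t(\mathrm{in}_u\,\sigma)\le I_u^z(\sigma).$$

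The other cases follow by comparing (1) with Figure 2. ∎

### Two auxiliary lemmas

**Lemma B.1.** *Suppose an annotation satisfies $I_u^z=T_uK_p^z$ throughout. Suppose also that $t\in\Gamma_q$ and $K_q^t=I_{u'}^z\circ\mathrm{ret}_u^\sigma$ at every call. Then it is a solution.*

*Proof.* At a call,
$$I_q^t(\mathrm{in}_u\,\sigma)=T_q\bigl((T_{u'}K_p^z)\circ\mathrm{ret}_u^\sigma\bigr)(\mathrm{in}_u\,\sigma)=T_uK_p^z\,\sigma=I_u^z(\sigma).$$
The remaining constraints are the other fixed-point equations for $T$. ∎

**Lemma B.2.** *In an algebraic program without non-deterministic choice, the following hold.*

1. *For every path operator $\theta$ and memory $\sigma$, there are finitely many $c_i\ge0$ and $y_i$ with $\theta k\,\sigma=\sum_ic_ik(y_i)$ for all $k$. The same formula holds when (P1)–(P4) are applied to $[0,\infty]$-valued $k$.*
2. *On $[0,\infty]$-valued functions, every $T_u^n$ is a finite sum of path operators at $u$, and $\theta\le T_u$ for every path operator $\theta$ at $u$.*
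3. *Path operators map piecewise rational functions to piecewise rational functions, effectively.*

*Proof.* Part 1 follows by induction on $\theta$.

The first claim of part 2 follows by induction on $n$, starting from the empty sum. At a call, part 1 shows that $\star$ distributes over finite sums in both arguments. The second claim follows by induction on $\theta$, using monotonicity and the fixed-point equations for $T$.

For part 3, use induction on $\theta$ and allow $k$ to have additional real parameters. In (P4), $\sigma_l$ becomes such a parameter. Each rule then uses only sums, products and substitutions. ∎

### Proof of Lemma 4.3

*Choice of the unknowns.* Fix a point $u$ of $p$. By (F2), there are finitely many path operators $\rho_1,\dots,\rho_r$ at $u$ such that every $\theta b_p$ is a linear combination of the $\rho_ib_p$. Put $s_u=\sum_i\rho_ib_p$.

Write $T_u^n$ as a finite sum of path operators, and let $a_n\in\Theta_u$ be the result of applying this sum to $b_p$. Choose $h_{u,0},\dots,h_{u,m_u}$ by Lemma A.5 for the sequence $(a_n)$ in $\Theta_u$. These choices depend on neither $Z$ nor $\sigma$.

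*The terms are exact.* Fix $Z\in\Gamma_p$ and $\sigma\in S_u$. By Lemmas B.2(1) and A.4, every finite sum $\theta$ of path operators at $u$ satisfies

$$Z\,(\theta b_p)(\sigma)\succeq0,\qquad \theta K_p^Z\,\sigma=\operatorname{val}\bigl(Z\,(\theta b_p)(\sigma)\bigr).\tag{5}$$

A prefix of a vector $w\succeq0$ is again $\succeq0$. Hence $G(\rho_ib_p)(\sigma)\succeq0$ for all $i$, and so $Gs_u(\sigma)\succeq0$. We distinguish two cases.

Suppose $Gs_u(\sigma)\ne0$. Then $J_u^Z(\sigma)\succeq0$ and $I_u^Z(\sigma)=\infty$. Some $G(\rho_ib_p)(\sigma)$ is non-zero, so $\rho_iK_p^Z\,\sigma=\infty$ by (5). Lemma B.2(2) gives $T_uK_p^Z\,\sigma=\infty$.

Suppose $Gs_u(\sigma)=0$. By Lemma A.4, every $G(\rho_ib_p)(\sigma)$ vanishes. Each $a_n$ is a linear combination of the $\rho_ib_p$, so $Ga_n(\sigma)=0$. Now (5) gives

$$T_u^nK_p^Z\,\sigma=\ell\,a_n(\sigma).$$

The linear functional $\varphi(h)=\ell\,h(\sigma)$ on $\Theta_u$ is therefore non-negative and non-decreasing along $(a_n)$, with supremum $T_uK_p^Z\,\sigma$. Lemma A.5 yields $J_u^Z(\sigma)\succeq0$ and $I_u^Z(\sigma)=T_uK_p^Z\,\sigma$.

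*The instantiations are exact.* Let $u$ call $q$, let $A$ be as in (3), and put $t=t_u(Z,\sigma_l)$. Take any $c\in\mathbb R^{N_q}$. A deleted row of $A$ vanishes on $c$ whenever all rows above it do. So the first non-zero entry of $Ac$, if there is one, comes from a retained row. It is then also the first non-zero entry of $tc$, and it is last in one vector exactly when it is last in the other. If $Ac=0$, then $tc=0$.

Thus $\operatorname{val}(tc)=\operatorname{val}(Ac)$, and $Ac\succeq0$ implies $tc\succeq0$. Take $c=b_q(y)$ and use (3) together with $J^Z_{u'}\succeq0$. This gives $t\in\Gamma_q$ and $K_q^t=I_{u'}^Z\circ\mathrm{ret}_u^\sigma$. By Lemma B.1, the annotation is a solution.

Finally, (F1) gives a row $\ell_0$ with $f=\ell_0b_{\mathsf{main}}$. Let $Z_0$ have $G=0$ and last row $\ell_0$. Since $f\ge0$, we have $Z_0\in\Gamma_{\mathsf{main}}$ and $K^{Z_0}_{\mathsf{main}}=f$. ∎

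### Proof of Lemma 5.1

All functions that occur are piecewise rational, by Lemma B.2(3). Membership in the span of finitely many such functions is a first-order condition. Theorem A.1 therefore decides whether a rule applies, and supplies the memory required by (S1). Throughout the run, the entries of $b_p$ are linearly independent and lie in $O_p$.

Suppose the rank is finite. Then (S1) is applied at most $\sum_p\dim O_p$ times. While the columns $b_p$ stay fixed, each application of (S2) increases the dimension of some $\Theta_u\subseteq W_u^{N_p}$. Hence saturation halts.

Conversely, suppose it halts. Condition (F1) holds by initialisation, and (F3) holds because (S1) does not apply. Condition (F2) says that each path operator at $u$ agrees on $\operatorname{span}b_p$ with a linear combination of members of $R_u$. We prove this by induction on the operator.

For (P1), it holds because (S2) does not apply. Rules (P2) and (P3) are linear in their argument, so the induction hypothesis reduces them to stored arguments, where again (S2) does not apply.

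For $\theta_0\star\theta'$, the induction hypothesis gives $\theta'=\sum_i\gamma_i\rho'_i$ on $\operatorname{span}b_p$ and $\theta_0=\sum_j\delta_j\rho_j$ on $\operatorname{span}b_q$, with $\rho_i'\in R_{u'}$ and $\rho_j\in R_q$. For $k\in\operatorname{span}b_p$, the functions $(\rho_i'k)\circ\mathrm{ret}_u^\sigma$ lie in $\operatorname{span}b_q$ by (F3). Therefore

$$(\theta_0\star\theta')\,b_p=\sum_{i,j}\gamma_i\delta_j\,(\rho_j\star\rho_i')\,b_p.$$

Each summand lies in $\Theta_u$, because (S2) does not apply.

We have a frame. Hence the rank is finite and $O_p\subseteq\operatorname{span}b_p$. The reverse inclusion was noted above. ∎

### Proof of Theorem 4.2

Run saturation. By Lemma 5.1, it halts exactly when the rank is finite, and then gives a frame with $N_p=\dim O_p$. Form the template (2). Its contexts can be made quantifier-free by Theorem A.1, and its terms have the stated form.

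For the instantiations, note that the entries of $b_q$ are linearly independent. So there are outputs $y_1,\dots,y_{N_q}$ for which the matrix $D$ with columns $b_q(y_j)$ is invertible. Theorem A.1 finds such outputs with algebraic coordinates. By (3), $AD$ has the columns $J_{u'}^Z(\mathrm{ret}_u^\sigma\,y_j)$. Thus $A$ is piecewise rational in $(\alpha,Z,\sigma_l)$. The vanishing of minors determines which rows are deleted, so $t_u$ is piecewise rational too.

Comparisons involving $\infty$ unfold into finite case distinctions. Hence (4) is a first-order formula with algebraic constants.

The contexts $\Gamma_p$ and the terms $K_p$ do not depend on $\alpha$. By Proposition 3.1, every $\beta$ with $\mathrm{Sol}(\beta)$ satisfies $I_u^Z[\beta]\ge T_uK_p^Z$. By Lemma 4.3, some such $\beta$ attains equality everywhere. So (4) is satisfiable, and each point satisfying it gives an exact solution. Theorem A.1 computes an algebraic such point.

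For the last assertion, evaluate $I_{\mathsf{main}}$ at $Z_0$ and put $g_j=\ell_0h_{\mathsf{main},j}$. ∎

### Proof of Theorem 5.2

*Part 1.* Call a function a *monomial* if it is the indicator of one control valuation times a monomial in the other coordinates. We show by induction that no path operator raises the degree.

For (P1)–(P3), this follows from the first two conditions on graded programs. For (P4), let $k$ have degree at most $e$. Then so does $\theta'k$. By the third condition, $(\theta'k)(\mathrm{ret}_u^\sigma\,y)$ has degree at most $e$ jointly in $(\sigma_l,y)$. We can therefore write it as

$$\sum_\mu c_\mu(\sigma_l)\,\mu(y),\qquad \deg c_\mu\le e-\deg\mu,$$

where $\mu$ ranges over the monomials on $Y_q$ of degree at most $e$. It follows that

$$(\theta_0\star\theta')k\,\sigma=\sum_\mu c_\mu(\sigma_l)\,(\theta_0\mu)(\mathrm{in}_u\,\sigma).$$

Neither $\theta_0$ nor composition with $\mathrm{in}_u$ raises the degree. So this function has degree at most $e$.

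Let $b_p$ list the monomials on $Y_p$ of degree at most $d$. Let $\Theta_u$ consist of all maps whose entries have degree at most $d$. These data satisfy (F1)–(F3), so the rank is finite. The functions $g_j$ of Theorem 4.2 lie in $W_{\mathsf{main}}$, and hence have degree at most $d$. Evaluating them at an algebraic input gives the exact value.

*Part 2.* Use the frame just constructed. For fixed $d$ and tabulated control, all $N_p$ and $m_u$ are polynomial in the input size. In $\mathrm{Sol}$, replace $t_u(Z,\sigma_l)$ by a matrix that is quantified existentially after $Z$ and $\sigma_l$. Call the resulting formula $\mathrm{Sol}'$. Then

$$\mathsf{et}[\![\mathsf{main}]\!]f\,\sigma\le r\iff\exists\alpha.\ \mathrm{Sol}'(\alpha)\wedge I^{Z_0}_{\mathsf{main}}[\alpha](\sigma)\le r.$$

Lemma 4.3 gives the implication from left to right. For the converse, choose witnesses as instantiations and apply Proposition 3.1.

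Expand the quantifiers over control valuations into conjunctions and disjunctions. The sentence then has polynomial length, and its polynomials have degree at most $d+2$. Its quantifiers can be arranged in four blocks:

1. existentially, the unknowns $\alpha$;
2. universally, the logical variables and local memories;
3. existentially, the instantiations and the witnesses for $Z\notin\Gamma_p$;
4. universally, the global memories and outputs.

Theorem A.2 applies. For finiteness, replace "$\le r$" by "$<\infty$". ∎

### Proof of Proposition 5.3

Consider algebraic programs without input. The triples $(P,f,r)$, with $r$ rational, for which some semialgebraic solution has $K^{z_0}_{\mathsf{main}}=f$ and $I^{z_0}_{\mathsf{main}}\le r$ form a computably enumerable set. Indeed, we can enumerate the numbers of logical variables and the shapes of the defining formulas. For each shape, the existence of coefficients that define such a solution is a first-order sentence, which Theorem A.1 decides.

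Call an instance of the problem in Theorem A.3 *empty* if no word is accepted with probability above $\lambda$. The non-empty instances are computably enumerable, so the empty ones are not. It therefore suffices to map each instance computably to a triple in the given class whose expected value is at most $r$ exactly when the instance is empty. If every such triple had an exact semialgebraic solution, we could enumerate the empty instances.

For class 1, let $\mathsf{main}$ choose non-deterministically between two behaviours. It may return the initial state. Or it may pick a letter, call itself, and return a random successor of the result under that letter. Let $f$ indicate the accepting states. The expected value is the supremum of the acceptance probabilities of all words. Take $r=\lambda$.

For class 2, keep the state distribution of the automaton in real variables. In each round of a loop, exit with probability $\frac12$. Otherwise, apply the transition matrix of a uniformly random letter. On exit, return the accepting mass minus $\lambda$. Every word is generated with positive probability, so $\langle v\rangle$ has expectation $0$ exactly on the empty instances. Take $r=0$. ∎

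### Proof of Theorem 5.4

Let $(\phi_i)$ be a standard enumeration of the partial computable functions on $\mathbb N$. Consider the program

```
def main():       return pick(0)
def pick(i):      if (Bernoulli(1/2)) {return pick(i+1)}
                  else {return guess(i, 0, 1)}
def guess(i,j,w): if (Bernoulli(1/2)) {return guess(i, j+1, 2*w)}
                  else {return sim(i, j, w)}
```

The procedure `sim` runs a fixed universal counter machine to compute $\phi_i(i)$. Before each machine step it flips a fair coin, returning $0$ on tails and doubling $w$ on heads. If the machine halts, `sim` returns $w$ when the output is $j$, and $0$ otherwise.

The running time is at most linear in a sum of three geometric random variables, so its tails decay exponentially. Doubling $w$ compensates exactly for the probability of aborting. Hence

$$T_{\mathsf{sim}}\langle v\rangle(i,j,2^j)=2^j\,[\phi_i(i)=j].$$

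The call $\mathsf{sim}(i,j,2^j)$ is reached with probability $2^{-i-j-2}$. The expected result is therefore at most $\sum_i2^{-i-2}=\frac12$.

Take an effective solution with $K^{z_0}_{\mathsf{main}}\ge\langle v\rangle$. A unique run leads to the call $\mathsf{sim}(i,j,2^j)$. Applying the instantiations along this run, starting from $z_0$, computes a valuation $z_{ij}\in\Gamma_{\mathsf{sim}}$. Put

$$U(i,j)=I_{\mathsf{sim}}^{z_{ij}}(i,j,2^j).$$

All calls on the run are tail calls. The return and call constraints therefore give $K_{\mathsf{sim}}^{z_{ij}}\ge K^{z_0}_{\mathsf{main}}\ge\langle v\rangle$. By Proposition 3.1,

$$\phi_i(i)=j\implies U(i,j)\ge2^j.\tag{6}$$

Let $A_i$ and $B_{ij}$ be the values of the entry annotations at $\mathsf{pick}(i)$ and $\mathsf{guess}(i,j,2^j)$ along these runs. The constraints give

$$I^{z_0}_{\mathsf{main}}\ge A_0,\qquad A_i\ge\tfrac12A_{i+1}+\tfrac12B_{i0},\qquad B_{ij}\ge\tfrac12B_{i,j+1}+\tfrac12U(i,j).$$

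All terms are non-negative, so $I^{z_0}_{\mathsf{main}}\ge\sum_{i,j}2^{-i-j-2}\,U(i,j)$.

Suppose $I^{z_0}_{\mathsf{main}}$ is finite. Then for each $i$ there is a $j$ with $U(i,j)<2^j$. Since the solution is effective, a dovetailed search finds such a $j$. This defines a total computable function $\psi$. By (6), $\phi_i(i)=\psi(i)$ holds for no $i$. Taking $i$ to be an index of $\psi$ gives a contradiction. ∎

### Proof of Proposition 5.5

The polynomial $2a^2+a$ maps $\mathbb Z$ injectively into $\mathbb N$, and $(a+b)^2+a$ maps $\mathbb N^2$ injectively into $\mathbb N$. Number the call points. Composing these maps and adding $1$ gives integer polynomials $t_u(z,\sigma_l)>z$, for $z\in\mathbb N$, such that $(u,z,\sigma_l)\mapsto t_u(z,\sigma_l)$ is injective. Bounded search decides its range and computes its inverse.

Put $\Gamma_p=\mathbb N$. All procedures of an integer program have the same output space, so they can share one family $K^z$. Define it by recursion on $z$:

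$$K^0=f,\qquad K^{t_u(z,\sigma_l)}=(T_{u'}K^z)\circ\mathrm{ret}_u^\sigma,$$

and $K^z=0$ for all other $z$. Put $I_u^z=T_uK^z$. By Lemma B.1, this is a solution, and it is exact for $f$.

Given an algorithm that enumerates the strict rational lower bounds of $k$, recursion on $n$ in (1) produces one for $T_u^nk$. This uses only computable substitutions, non-negative weighted sums and maxima. Dovetailing over $n$ produces one for $T_uk$. Recursion on $z$ now shows that $K^z$ and $I_u^z$ are lower semicomputable, uniformly in $z$. ∎
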